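# Lower bounds for change-point detection via separable projections of three-dimensional images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change-point tests for sequences of three-dimensional images, such as fMRI scans, can be applied after projecting onto a few components computed from the three directional covariances. Aston and Kirch showed that one separable principal component detects every sufficiently large separable change in the mean. This paper determines how far that guarantee extends, in the worst case over changes and noise covariances. With $m$ components per direction, it extends to sums of $r$ separable images exactly when $r<3m/2$, for $r$ and $m$ up to the shortest side of the image. The main result covers every deterministic rule that selects a projection from the directional covariances. For $N\times N\times N$ images, any such rule with at most $N^2-41N$ components misses changes of arbitrarily large signal-to-noise ratio, even under separable noise, whereas $N^2$ components suffice. For the format $64\times64\times33$, more than 400 components are necessary. A missed change is one orthogonal to the subspace selected from the limiting covariances, and the CUSUM tests are inconsistent against it if the rule is locally Lipschitz there. The proof shows that every subspace of three-way arrays of small enough codimension contains an array with any prescribed well-conditioned Gram matrices.

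## 1. Introduction

Many procedures for detecting a change in the mean of a functional time series begin by projecting the data onto a few estimated principal components [Berkes et al. (2009), Hörmann and Kokoszka (2010)]. A change orthogonal to these components is lost. For ordinary principal components the risk is limited, since a large change inflates the sample covariance in its own direction and so draws the leading component towards itself [Aston and Kirch (2012a)].

In functional magnetic resonance imaging (fMRI), an observation has about $10^5$ voxels and a scan has only a few hundred observations. Aston and Kirch (2012b) therefore estimate one covariance matrix for each coordinate axis and project onto tensor products of the leading eigenvectors. Their Corollary 5.1(b) shows that a large change still attracts the first component, provided that the change is separable. For general changes they report a weaker result. The corollary is their main argument for reducing images of format $64\times64\times33$ to 64 or 125 components. The same directional covariances have since been used in tests for separability [Aston, Pigoli and Tavakoli (2017)] and for covariance changes [Stoehr, Aston and Kirch (2021)].

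It is natural to ask whether separability of the change can be dropped, perhaps after choosing the components more cleverly from the same three matrices. We give three results on this question.

First, Section 3 finds the exact reach of the original procedure. With $m$ components per direction, the guarantee extends to sums of fewer than $3m/2$ separable images and no further. In white noise there are also changes against which the asymptotic power equals the level at every amplitude, as soon as each side of the image exceeds $3m$.

The second and main result, in Section 4.1, is that no other deterministic use of the directional covariances avoids the problem cheaply. For $N\times N\times N$ images, the number of components needed to see all large changes is $N^2-O(N)$, essentially a whole slice of the image. The obstruction is present at every well-conditioned triple of directional covariances. In two dimensions, by contrast, one component is enough whenever the leading eigenvalues are simple.

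Third, Section 4.2 considers cubic images with $d\ge N^2$ components. For well-conditioned directional covariances, it determines up to constants how large a change can stay hidden from the best rule.

Other work avoids the orthogonality condition by changing the procedure, through long-run covariances [Horváth, Kokoszka and Rice (2014)], components aligned with the CUSUM process [Torgovitski (2015)] or fully functional statistics [Aue, Rice and Sönmez (2018)]. These methods use more than the directional covariances, and our bound shows that some such addition is necessary.

Without noise, the separable projection is the truncated higher-order singular value decomposition of De Lathauwer, De Moor and Vandewalle (2000). Fahrbach and Ghadiri (2025) proved that its classical approximation ratio is tight, which is the closest result to Section 3. Which Gram matrices a three-way array can have is the quantum marginal problem [Klyachko (2004), Bryan et al. (2019)]. Section 4 requires a solution of that problem inside an arbitrary subspace. This is in the spirit of the theorem of Flanders (1962) that large spaces of matrices contain a matrix of large rank, but we know of no earlier result of this kind for prescribed Gram matrices.

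All proofs are in the supplementary material following Section 5.

## 2. Projections based on directional covariances

### 2.1. Model and notation

An image is an element of $\mathcal H=\mathbb R^{N_1}\otimes\mathbb R^{N_2}\otimes\mathbb R^{N_3}$, where $N_1=N_2=N$ and $2\le N_3=L\le N$. It is *separable* if it has the form $u\otimes v\otimes w$. Norms are Euclidean (Frobenius for matrices), and $\preceq$ is the positive semidefinite order. Put
$$M=N^2L,\qquad q=\sum_{i=1}^3N_i(N_i+1)/2 .$$

We observe the epidemic change model
$$X_t=\mu+Y_t+\Delta\,1_{\{\vartheta_1n<t\le\vartheta_2n\}},\qquad t=1,\dots,n,$$
where $0<\vartheta_1<\vartheta_2<1$ and the $Y_t$ are independent centered Gaussian images with positive definite covariance $c$. Only Proposition 2.1 and Theorem 3.2(b) use more about the noise than its covariance. With $\theta=\vartheta_2-\vartheta_1$ and $\tau=\theta(1-\theta)$, the sample covariance $\hat k$ converges to the contaminated covariance $k=c+\tau\Delta\Delta^T$. We measure the change against the total noise variance by
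$$\mathrm{snr}=\tau\|\Delta\|^2/\operatorname{tr}c .$$

For an $N_i\times N_i$ matrix $B$, let $B^{[i]}$ be the operator on $\mathcal H$ that applies $B$ to the $i$th factor. The *directional covariances* $K=(K_1,K_2,K_3)$ of the data and the *Gram matrices* $G_i(U)$ of an image $U$ are defined by
$$\operatorname{tr}(BK_i)=\operatorname{tr}(B^{[i]}k),\qquad \operatorname{tr}(BG_i(U))=\langle U,B^{[i]}U\rangle\qquad\text{for all }B .$$
For example, $G_1(U)_{aa'}=\sum_{b,l}U_{abl}U_{a'bl}$. Define $\hat K_i$ from $\hat k$ and $C_i$ from $c$ in the same way. Then
$$K_i=C_i+\tau G_i(\Delta).\tag{2.1}$$

A *directional rule of size $d$* is any map that assigns to each triple $K$ a subspace $S(K)\subset\mathcal H$ of dimension at most $d$. The subspace need not be spanned by separable images. We write $P(K)$, or just $P$, for the orthogonal projection onto it. The rule of Aston and Kirch (2012b) takes the tensor product of the spans of the $m$ leading eigenvectors of $K_1$, $K_2$ and $K_3$. We call it the *product rule of order $m$*. Its size is $m^3$.

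### 2.2. Invisible changes and the test statistics

A change is called *invisible* if $\Delta\perp S(K)$, and *visible* otherwise. Note that $K$ itself depends on $\Delta$ through (2.1). Visibility is the consistency condition (5.6) of Aston and Kirch (2012b).

Let the columns of $\hat W$ be an orthonormal basis of $S(\hat K)$, and let $\hat\Sigma$ be an estimator of the covariance of the scores $\hat W^TX_t$. Put
$$Z_n(x,y)=n^{-1/2}\sum_{nx<t\le ny}(X_t-\bar X_n).$$
The two CUSUM statistics are the maximum, and $n^{-2}$ times the sum, of $Z_n^T\hat W\hat\Sigma^{-1}\hat W^TZ_n$ over $x<y$ in $\{1/n,\dots,1\}$. Let $T_n$ denote either one. Limits are taken as $n\to\infty$ with everything else fixed.

Since the projection is estimated, a little of an invisible change leaks into the scores. For a stable rule, the leak is too small to give a consistent test.

**Proposition 2.1.** *Let $\Delta$ be invisible and let $P(\cdot)$ be Lipschitz in a neighborhood of $K$. Assume that, for some $b>0$, $\hat\Sigma\succeq bI$ with probability tending to one. Then $T_n=O_P(1)$, and $\limsup_n\mathbb P(T_n>x)<1$ for every $x>0$.*

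## 3. Power of the product rule for nonseparable changes

If $\Delta$ is a sum of $r$ separable images, each $G_i(\Delta)$ has rank at most $r$. The result of Aston and Kirch concerns $r=1$.

**Theorem 3.1.** *Consider the product rule of order $m\le L$.*

*(a) If $\Delta\ne0$ and each $G_i(\Delta)$ has rank at most $r$, then for every $c$,*
$$\frac{\|P\Delta\|^2}{\|\Delta\|^2}\ \ge\ 3\min\Big(1,\frac mr\Big)-2-\frac3{\mathrm{snr}} .$$
*In particular, if $r<3m/2$, then $D\Delta$ is visible for all large enough $|D|$.*

*(b) If $3m/2\le r\le L$, there are a nonzero sum $\Delta$ of $r$ separable images and a separable $c$ such that, for every $D$, the matrices $K_i$ have simple eigenvalues and $D\Delta$ is invisible.*

Part (a) adapts the error bound of De Lathauwer, De Moor and Vandewalle (2000, Property 10) to noisy data. With 125 components, the guarantee thus covers seven separable terms but not eight. For cubic images, the product rule sees all large changes if and only if $m>2N/3$, which means keeping more than $8/27$ of all components.

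The example in (b) uses the noise to break ties among the eigenvalues of $G_i(\Delta)$. The next examples do not depend on such ties.

**Theorem 3.2.** *Consider the product rule of order $m$, and let $c=I$.*

*(a) If $L>3m/2$, there is a nonzero image $\Delta$ with entries in $\{0,1\}$ such that $D\Delta$ is invisible for every $D\neq0$.*

*(b) If $L>3m$, then $\Delta$ can be chosen so that the following also holds for every $D\ne0$. If $\hat\Sigma\to I$ in probability, then under the change $D\Delta$ the maximum and sum statistics converge in law to the supremum and the integral, over $0\le x<y\le1$, of*
$$\sum_{l=1}^{m^3}(\mathbb B_l(y)-\mathbb B_l(x))^2,$$
*where the $\mathbb B_l$ are independent Brownian bridges.*

The limits in (b) are those from which the asymptotic critical values are taken. The asymptotic power therefore equals the nominal level, however large the change.

## 4. Lower bounds for arbitrary directional rules

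### 4.1. Images with prescribed Gram matrices

For $\kappa>1$, call a triple $K$ with equal positive traces *$\kappa$-flat* if the eigenvalues of each $K_i/\operatorname{tr}K_i$ lie in the open interval $(1/(\kappa N_i),\,\kappa/N_i)$. These triples form an open set among all triples with equal traces. We consider integers $d\ge0$ that satisfy
$$d\le NL-40\kappa^6N^2/L,\qquad\text{or}\qquad (N,L,\kappa)=(64,33,1.01)\ \text{ and }\ d\le400.\tag{4.1}$$

**Theorem 4.1.** *Let $\rho=(\rho_1,\rho_2,\rho_3)$ be $\kappa$-flat with unit traces.*

*(a) Under (4.1), for every subspace $S\subset\mathcal H$ of dimension $d$ there is an image $U\perp S$ with*
$$G_i(U)=\rho_i,\qquad i=1,2,3 .$$

*(b) There is a subspace $S$ of dimension $NL$ for which no such $U$ exists. Unless $\rho_1=\rho_2=I/N$, there is one of dimension $NL-L$.*

For fixed $\kappa$, the threshold is therefore $NL(1-o(1))$ whenever $L^2/N\to\infty$. For cubic images and nonuniform $\rho_1$ it lies between $N^2-40\kappa^6N$ and $N^2-N$, so the second-order term also has the right order.

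**Corollary 4.1.** *Consider any directional rule of size $d$, with $d$ as in (4.1). For every $\kappa$-flat $K$ and every $R>0$, there is a model with separable noise covariance, directional covariances $K$ and $\mathrm{snr}=R$ whose change $\Delta$ is invisible. If the rule is scale invariant, then $D\Delta$ is invisible under the same noise for every $D$.*

Choosing $\kappa$ close to one gives the bound $N^2-41N$ in the abstract. The second case of (4.1) includes both numbers of components used by Aston and Kirch.

**Remark 4.1.** Rules built from eigendecompositions, sorting and thresholding are semialgebraic, and hence smooth on an open dense set. Corollary 4.1 holds on an open set of triples. For such rules, the invisible change can therefore be chosen so that the Lipschitz condition of Proposition 2.1 holds.

**Remark 4.2.** The situation in two dimensions is quite different. Suppose that $UU^T=\rho_1$ and $U^TU=\rho_2$ have simple leading eigenvalues, with eigenvectors $u$ and $v$. The singular value decomposition gives $\langle U,u\otimes v\rangle\ne0$. Thus the analogue of Theorem 4.1(a) already fails for $d=1$.

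### 4.2. Size of the largest invisible change

For a subspace $S$, let $R(S,K)$ be the supremum of snr over all pairs $(c,\Delta)$ with directional covariances $K$ and $\Delta\perp S$. The best guarantee that rules of size $d$ can give at $K$ is
$$R_d(K)=\inf_{\dim S\le d}R(S,K).$$
Corollary 4.1 says that $R_d(K)=\infty$ under (4.1).

**Theorem 4.2.** *If $K$ is $\kappa$-flat and $NL\le d\le M$, then*
$$\frac{M}{\kappa^3(d+q)}\ \le\ 1+R_d(K)\ \le\ \frac{N}{\lfloor d/(NL)\rfloor}.$$
*The upper bound needs no flatness. It is achieved by $S(K)=\operatorname{span}(u_1,\dots,u_j)\otimes\mathbb R^N\otimes\mathbb R^L$, where $j=\lfloor d/(NL)\rfloor$ and $u_1,\dots,u_j$ are leading eigenvectors of $K_1$.*

For cubic images and $\kappa$-flat $K$, the quantity $1+R_d(K)$ is thus infinite up to $d=N^2-40\kappa^6N$. From $d=N^2$ onwards, it lies between $N^3/(4\kappa^3d)$ and $2N^3/d$.

**Remark 4.3.** The obstruction comes from using only the directional covariances, and not from separability of the components. Following the sequential truncation of Vannieuwenhoven, Vandebril and Meerbergen (2012), let $u$ be a leading eigenvector of $K_1$. Contract the data with $u$, and let $v$ be a leading eigenvector of the resulting covariance in the second direction. Contract again to obtain $w$. Each step keeps at least a fraction $1/N_i$ of the variance, so $z=u\otimes v\otimes w$ satisfies $\langle z,kz\rangle\ge\operatorname{tr}k/M$. Hence $\langle z,\Delta\rangle\ne0$ as soon as $\operatorname{tr}k/M$ exceeds the largest eigenvalue of $c$.

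## 5. Conclusions

The results have three implications for change-point analysis of image sequences.

- The product rule is guaranteed to find large changes with fewer than $3m/2$ separable terms, and this range cannot be enlarged.
- A guarantee for all large changes in cubic images costs about $N^2$ components, whatever deterministic use is made of the directional covariances.
- Recomputing the covariance after each direction has been chosen restores a guarantee with one component.

These are worst-case statements about power. They do not affect the validity of rejections, and they do not say how often nearly invisible changes occur in brain data. Randomized rules are not covered, since a uniformly random subspace is almost surely not orthogonal to a fixed change. We have not determined the exact coefficient of $N$ in the threshold $N^2-O(N)$.

## Supplementary material: proofs

### S.1. Proofs for Sections 2 and 3

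Let $Z_n^Y$ be defined as $Z_n$ with $Y_t$ in place of $X_t$, and write $\hat P=P(\hat K)$. Expanding the sample covariance gives
$$\hat k-k=\frac1n\sum_{t=1}^n(Y_tY_t^T-c)+\frac{\Delta\zeta^T+\zeta\Delta^T}{\sqrt n}+O_P(n^{-1}),\qquad\zeta=Z_n^Y(\vartheta_1,\vartheta_2).$$
By Donsker's theorem for the vectors $(Y_t,Y_tY_t^T-c)$, the pair $(Z_n^Y,\sqrt n(\hat K-K))$ converges weakly to a centered Gaussian limit with continuous paths. Moreover,
$$\sup_{x,y}\|\hat P(Z_n-Z_n^Y)\|\le\sqrt n\,\|\hat P\Delta\|.\tag{S.1}$$

**Proof of Proposition 2.1.** We have $\hat P\Delta=(\hat P-P)\Delta$. By (S.1) and the Lipschitz condition, there is a constant $C$ such that, with probability tending to one,
$$T_n\le b^{-1}\Big(\sup_{x,y}\|Z_n^Y\|+C\sqrt n\,\|\hat K-K\|\Big)^2 .$$
The right side is $O_P(1)$. A centered Gaussian law on a separable Banach space gives positive mass to every open ball around zero. The portmanteau theorem now gives $\liminf_n\mathbb P(T_n\le x)>0$. ∎

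**Proof of Theorem 3.1.** (a) Let $P_i$ project onto $m$ leading eigenvectors of $K_i$. Since $K_i\succeq\tau G_i(\Delta)$,
$$\operatorname{tr}(P_iK_i)\ge\tau\min(1,m/r)\|\Delta\|^2 .$$
As $\operatorname{tr}(P_iC_i)\le\operatorname{tr}c$, (2.1) gives
$$\langle\Delta,P_i^{[i]}\Delta\rangle\ge\big(\min(1,m/r)-1/\mathrm{snr}\big)\|\Delta\|^2 .$$
The projections $P_i^{[i]}$ commute and their product is $P$. Hence $P\succeq\sum_iP_i^{[i]}-2I$, and the claim follows.

(b) Let $\Delta=\sum_{a=1}^re_a\otimes e_a\otimes e_a$, where the $e_a$ are standard basis vectors. Each $G_i(\Delta)$ is the projection onto the first $r$ coordinates. Since $3(r-m)\ge r$, there are $m$-element sets $I_1,I_2,I_3\subset\{1,\dots,r\}$ with $I_1\cap I_2\cap I_3=\emptyset$.

Let $C_i$ be diagonal with distinct positive entries summing to one. Place the largest entries on $I_i$ and the next largest on $\{1,\dots,r\}\setminus I_i$. Take $c=C_1\otimes C_2\otimes C_3$. Adding $\tau D^2G_i(\Delta)$ to $C_i$ preserves the strict order of the diagonal. So the rule selects the voxels in $I_1\times I_2\times I_3$, on which $\Delta$ vanishes. ∎

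**Proof of Theorem 3.2.** Let $1\le b\le a$ with $a+b\le L$. On each axis, label $a+b$ distinct standard basis vectors as $e_j$, $j\in\mathbb Z/a\mathbb Z$, and $f_1,\dots,f_b$. Put
$$\Delta=\sum_{l=1}^b\sum_{j}\big(f_l\otimes e_j\otimes e_{j+l}+e_{j+l}\otimes f_l\otimes e_j+e_j\otimes e_{j+l}\otimes f_l\big).$$
For $a=b=1$ this is the W tensor, which is also a building block in Fahrbach and Ghadiri (2025).

Any two voxels in the sum differ in at least two coordinates. Hence $G_i(\Delta)$ is diagonal, and its entries count the voxels in each slice. They equal $2b$ at each $e_j$, $a$ at each $f_l$, and zero elsewhere.

(a) Take $a=m$ and $b=\lfloor m/2\rfloor+1$. Then $2b>a$, so the rule selects the span of the $e_j$ on each axis. Every term of $\Delta$ has a factor $f_l$, so $P\Delta=0$.

(b) Take $a=2m+1$ and $b=m$. Now the rule selects the span of the $f_l$ on each axis, and there is an eigenvalue gap after position $m$. The empirical spectral projections therefore satisfy $\hat P_i-P_i=O_P(n^{-1/2})$. Every term of $\Delta$ has two factors annihilated by the corresponding $P_i$, so $\|\hat P\Delta\|=O_P(n^{-1})$.

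By (S.1), $\hat PZ_n=PZ_n^Y+o_P(1)$ uniformly in $(x,y)$. The quadratic form in $T_n$ is thus $\|PZ_n^Y\|^2+o_P(1)$ uniformly, and Donsker's theorem completes the proof. ∎

### S.2. An index bound

We prove Theorem 4.1 by minimizing the distance from the Gram matrices to $\rho$ and finding a second-order direction of descent whenever that distance is small but positive. Deriving openness of a map from the index of its Hessian is a standard device in geometric control theory [Agrachev and Sachkov (2004), Chapter 20]. The work lies in bounding the index.

For an image $U$, let
$$\mathcal A_i(U)=\{B^{[i]}U:B\text{ symmetric}\},\qquad\mathcal A(U)=\mathcal A_1(U)+\mathcal A_2(U)+\mathcal A_3(U).$$
Then $U\in\mathcal A(U)$ and $\dim\mathcal A(U)\le q$. If $V\perp\mathcal A(U)$, the cross terms in the Gram matrices vanish:
$$G_i(xU+yV)=x^2G_i(U)+y^2G_i(V),\qquad x,y\in\mathbb R.\tag{S.2}$$

**Lemma S.1.** *Let $0<\varepsilon\le1/10$, $1<\kappa<L$ and $g=\kappa N\varepsilon/(1-\kappa/L)^2$. Suppose that the integer $d\ge0$ satisfies*
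$$\kappa^3(d+q)/M\le\varepsilon(1-3\varepsilon),\tag{S.3}$$
$$d<(1-2\kappa^2\varepsilon)NL-2\kappa^2(2g+1)\frac qN-2\kappa^3\Big(\frac{N^2}L+2L\Big).\tag{S.4}$$
*Let $U$ be a unit image whose Gram matrices $\sigma_i=G_i(U)$ are $\kappa$-flat. Let $B_1,B_2,B_3$ be symmetric, not all zero, with $\operatorname{tr}(B_i\sigma_i)=0$ for each $i$. Then $H=\sum_iB_i^{[i]}$ is negative definite on a subspace of $\mathcal A(U)^\perp$ of dimension greater than $d$.*

Counting dimensions does not prove this, because $H$ may have only about $NL$ negative eigenvalues while $q>NL$. We show that in such cases $H$ is negative on most of a slice, and that $\mathcal A(U)$ is nearly orthogonal to most of that slice.

**Proof.** If $H$ has more than $d+q$ negative eigenvalues, intersect its negative spectral subspace with $\mathcal A(U)^\perp$. So assume that it has at most $d+q$.

*Step 1: the spectrum of $H$.* Fix an orthonormal eigenbasis of each $B_i$. Independently for $i=1,2,3$, draw a basis vector $u$ with probability $u^T\sigma_iu$, and let $\xi_i$ be its eigenvalue. Each such probability lies between $1/(\kappa N_i)$ and $\kappa/N_i$, and $\mathbb E\xi_i=0$. Tensor products of the basis vectors diagonalize $H$, with eigenvalue $h=\xi_1+\xi_2+\xi_3$. By (S.3),
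$$p:=\mathbb P(h<0)\le\kappa^3(d+q)/M\le\varepsilon(1-3\varepsilon).$$

Some $\xi_i$ is not identically zero, and so takes a negative value. Rescale $H$ so that the smallest value taken by any $\xi_i$ is $-1$. Write $x^\pm$ for positive and negative parts, and put $\beta=\mathbb Eh^-=\mathbb Eh^+$. Jensen's inequality gives
$$\mathbb E\xi_i^-\le\beta,\qquad\mathbb E(\xi_i+\xi_j)^+\le\beta\quad(i\ne j).$$

Since $h\ge-3$, we have $\beta\le3p$. Also, numbers $x_1,x_2,x_3\in[0,1]$ satisfy $\sum_ix_i\le1+\sum_{i<j}x_ix_j$, because $\prod_i(1-x_i)\ge0$. Therefore
$$h^-\le1_{\{h<0\}}+\sum_{i<j}\xi_i^-\xi_j^-,$$
and independence gives $\beta\le p+3\beta^2$. With the bound on $p$, this yields $(\beta-\varepsilon)(1-3(\beta+\varepsilon))\le0$. As $\beta+\varepsilon\le4\varepsilon-9\varepsilon^2<1/3$, we conclude that $\beta\le\varepsilon$.

Let $\lambda_i\ge0$ be the largest eigenvalue of $B_i$. Fix one basis vector with this eigenvalue, and let $\Omega_i$ be the event that it is drawn. For $\Omega=\Omega_1\cup\Omega_2\cup\Omega_3$,
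$$\mathbb E(\xi_i1_\Omega)=-\mathbb E(\xi_i1_{\Omega^c})=\lambda_i\,\mathbb P(\Omega_i)\prod_{j\ne i}\mathbb P(\Omega_j^c)\ge\lambda_i\,\frac{(1-\kappa/L)^2}{\kappa N}.$$
Summing over $i$ and using $\mathbb E(h1_\Omega)\le\beta\le\varepsilon$, we obtain $\lambda_1+\lambda_2+\lambda_3\le g$. That is, $H\preceq gI$.

*Step 2: a negative slice.* From now on, fix a direction $i$ and a basis vector $u$ with $B_iu=-u$. By Markov's inequality, $h-\xi_i>1/2$ has probability at most $2\varepsilon$. There are $M/N_i$ pairs of basis vectors in the other two directions, each of probability at least $N_i/(\kappa^2M)$. So $h-\xi_i>1/2$ for at most $2\kappa^2\varepsilon M/N_i$ pairs.

Let $\Pi$ project onto the span of the tensor products of $u$ with the remaining pairs. On these products the eigenvalues of $H$ are at most $-1/2$. Hence
$$\Pi\preceq(uu^T)^{[i]},\qquad\operatorname{rank}\Pi\ge(1-2\kappa^2\varepsilon)\frac M{N_i},\qquad H\preceq gI-\Big(g+\frac12\Big)\Pi.\tag{S.5}$$

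*Step 3: two trace bounds.* Let $Q_l$ project onto $\mathcal A_l(U)$. Let $(F_{l\alpha})_\alpha$ be the standard orthonormal basis of the symmetric $N_l\times N_l$ matrices, which satisfies $\sum_\alpha F_{l\alpha}^2=\frac{N_l+1}2I$. Put $U_{l\alpha}=F_{l\alpha}^{[l]}U$.

For symmetric $B$ we have $\|B^{[l]}U\|^2=\operatorname{tr}(B^2\sigma_l)\ge\|B\|^2/(\kappa N_l)$. So the squared singular values of the map $B\mapsto B^{[l]}U$ are at least $1/(\kappa N_l)$, and
$$Q_l\preceq\kappa N_l\sum_\alpha U_{l\alpha}U_{l\alpha}^T.\tag{S.6}$$

The sum $\sum_\alpha\|(uu^T)^{[i]}U_{l\alpha}\|^2$ equals $\frac{N_l+1}2u^T\sigma_iu$ if $l\ne i$, and $\sum_\alpha u^TF_{i\alpha}\sigma_iF_{i\alpha}u$ if $l=i$. In both cases it is at most $\kappa(N_l+1)/(2N_i)$. By (S.5) and (S.6),
$$\sum_l\operatorname{tr}(\Pi Q_l)\le\kappa^2q/N_i.\tag{S.7}$$

Next, arrange $U$ as an $N_1N_2\times N_3$ matrix $A$, so that $A^TA=\sigma_3$. Then
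$$\langle U_{1\alpha},U_{2\alpha'}\rangle=\operatorname{tr}\big((F_{1\alpha}\otimes F_{2\alpha'})AA^T\big).$$
By (S.6) and Bessel's inequality,
$$\operatorname{tr}(Q_1Q_2)\le\kappa^2N_1N_2\|AA^T\|^2=\kappa^2N_1N_2\|\sigma_3\|^2\le\kappa^3N_1N_2/N_3 .$$
This is where the third direction is essential: flatness of $\sigma_3$ limits the overlap of $\mathcal A_1(U)$ and $\mathcal A_2(U)$. The same argument for the other pairs gives
$$\gamma:=\sum_{l\ne l'}\operatorname{tr}(Q_lQ_{l'})\le2\kappa^3(N^2/L+2L).\tag{S.8}$$

*Step 4: the angles between the slice and $\mathcal A(U)$.* Let $Q$ project onto $\mathcal A(U)$, and put $\delta=1/(2g+1)$. Let $\nu$ be the number of eigenvalues of $Q\Pi Q$ that are at least $\delta$. The corresponding eigenvectors span a subspace of $\mathcal A(U)$ on which $\|\Pi V\|^2\ge\delta\|V\|^2$.

Let $J$ be the summation map from the external orthogonal sum $\bigoplus_l\mathcal A_l(U)$ to $\mathcal H$. Its range is $\mathcal A(U)$, and
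$$JJ^T=\sum_lQ_l,\qquad\|J^TJ-I\|^2=\gamma .$$
Choose orthonormal $z_1,\dots,z_\nu$ that $J$ maps into the subspace just described. The Cauchy–Schwarz inequality and (S.7) give
$$\frac{\nu-\gamma}2\le\nu-\sqrt{\nu\gamma}\le\sum_a\|Jz_a\|^2\le\frac1\delta\sum_a\|\Pi Jz_a\|^2\le\frac{\kappa^2q}{\delta N_i}.\tag{S.9}$$

*Step 5: conclusion.* The operators $Q\Pi Q$ and $\Pi Q\Pi$ have the same nonzero eigenvalues. So $\Pi(I-Q)\Pi$ has at least $\operatorname{rank}\Pi-\nu$ eigenvalues greater than $1-\delta$, and the same is true of $(I-Q)\Pi(I-Q)$.

The corresponding eigenvectors of the last operator lie in $\mathcal A(U)^\perp$. By (S.5), every nonzero $V$ in their span satisfies
$$\langle V,HV\rangle<\big(g-(g+\tfrac12)(1-\delta)\big)\|V\|^2=0 .$$
By (S.5) and (S.9), the span has dimension at least
$$\frac{(1-2\kappa^2\varepsilon)M-2\kappa^2(2g+1)q}{N_i}-\gamma .$$
The numerator is positive by (S.4), and $N_i\le N$. So (S.4) and (S.8) show that this dimension exceeds $d$. ∎

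**Lemma S.2.** *Under (4.1), we have $\kappa<L$, and (S.3) and (S.4) hold for some $0<\varepsilon\le1/10$.*

**Proof.** In the first case of (4.1), $d\ge0$ forces $N\ge L\ge40\kappa^6$. Hence $q\le1.54N^2$ and $d\le N^2$. Take $\varepsilon=3.5\kappa^3/L\le0.0875$. The left side of (S.3) is at most $2.54\kappa^3/L$, and the right side is at least $2.58\kappa^3/L$.

Also $\kappa/L\le1/40$, so $2g+1\le8.4\kappa^4N/L$. The three amounts subtracted from $NL$ in (S.4) are therefore at most $7$, $25.9$ and $6$ times $\kappa^6N^2/L$. Their sum is less than $40\kappa^6N^2/L$.

In the second case, $M=135168$ and $q=4721$. Take $\varepsilon=0.046$. The left side of (S.3) is below $0.0391$, and the right side is above $0.0396$. Moreover $g<3.17$, so the right side of (S.4) exceeds $1913-1105-392=416$. ∎

### S.3. Proofs of Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** (a) Let $\mathcal X$ be the set of pairs $(S,\rho)$ with $\dim S=d$ and $\rho$ a $\kappa$-flat triple with unit traces. It is the product of a Grassmannian and a convex set, so it is connected. The function
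$$\phi(S,\rho)=\min_{U\perp S,\ \|U\|=1}\ \sum_i\|G_i(U)-\rho_i\|^2$$
is continuous on $\mathcal X$, so its zero set is closed. It suffices to show that this set is nonempty and open.

The image
$$U_0=(NL)^{-1/2}\sum_{a\in\mathbb Z/N\mathbb Z}\ \sum_{l=1}^Le_a\otimes e_{a+l}\otimes e_l$$
has $G_i(U_0)=I/N_i$. Taking $S\perp U_0$ shows that the zero set is nonempty.

Now let $(S,\rho)$ be close to a zero of $\phi$, and let $U$ attain the minimum. Since $\phi(S,\rho)$ is small and flatness is an open condition, the matrices $\sigma_i=G_i(U)$ are $\kappa$-flat. Suppose that $\phi(S,\rho)>0$, and put
$$B_i=\sigma_i-\rho_i-\operatorname{tr}\big((\sigma_i-\rho_i)\sigma_i\big)I,\qquad H=\sum_iB_i^{[i]} .$$
Then $\operatorname{tr}(B_i\sigma_i)=0$. The matrices $\sigma_i-\rho_i$ are traceless and not all zero, so the $B_i$ are not all zero.

By Lemmas S.1 and S.2, $H$ is negative definite on a subspace of $\mathcal A(U)^\perp$ of dimension greater than $d$. This subspace contains a unit image $V\perp S$. For $0\le s\le1$, the image $U_s=\sqrt{1-s}\,U+\sqrt s\,V$ has unit norm and is orthogonal to $S$. By (S.2),
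$$\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\sum_i\|G_i(U_s)-\rho_i\|^2=2\sum_i\operatorname{tr}\big((\sigma_i-\rho_i)(G_i(V)-\sigma_i)\big)=2\langle V,HV\rangle<0 .$$
This contradicts the minimality of $U$. Hence the zero set is open, and $\phi\equiv0$.

(b) Take $S=u\otimes\mathbb R^N\otimes\mathbb R^L$ for a unit vector $u$. Every $U\perp S$ has $u^TG_1(U)u=0$, so $G_1(U)\ne\rho_1$.

For the second claim, assume by symmetry that $\rho_1\ne I/N$. Choose unit vectors $u,v$ with $u^T\rho_1u>1/N\ge v^T\rho_2v$, and take $S=u\otimes v^\perp\otimes\mathbb R^L$. If $U\perp S$, then
$$(uu^T)^{[1]}U=(uu^T)^{[1]}(vv^T)^{[2]}U .$$
Taking norms gives $u^TG_1(U)u\le v^TG_2(U)v$, so the Gram matrices of $U$ cannot equal $\rho$. ∎

**Proof of Corollary 4.1.** Let $t=\operatorname{tr}K_1$ and $\rho=K/t$. Take $U\perp S(K)$ from Theorem 4.1(a), and put
$$c=\frac t{1+R}\,\rho_1\otimes\rho_2\otimes\rho_3,\qquad\Delta=\Big(\frac{tR}{\tau(1+R)}\Big)^{1/2}U .$$
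By (2.1), the directional covariances are $K$, and $\mathrm{snr}=R$. Replacing $\Delta$ by $D\Delta$ multiplies $K$ by a positive scalar, which leaves a scale invariant rule unchanged. ∎

### S.4. Proof of Theorem 4.2

*Upper bound.* For the stated subspace, $\operatorname{tr}(Pk)\ge(j/N)\operatorname{tr}k$. If $P\Delta=0$, then $\operatorname{tr}(Pk)=\operatorname{tr}(Pc)\le\operatorname{tr}c$. Hence $1+\mathrm{snr}=\operatorname{tr}k/\operatorname{tr}c\le N/j$.

*Lower bound.* By scaling, assume that $K=\rho$ has unit traces. Fix $S$ with $\dim S\le d$. Write $A_+$ for the positive part of a symmetric matrix $A$. The function $A\mapsto\|A_+\|^2$ is the squared distance to the negative semidefinite cone, so it is differentiable with gradient $2A_+$.

For $0<\eta\le1$, consider on $S^\perp$ the function
$$\Psi_\eta(U)=-\|U\|^2+\frac1{2\eta}\sum_i\|(G_i(U)-\rho_i)_+\|^2 .$$
We have $\|(G_1(U)-\rho_1)_+\|\ge(\|U\|^2-1)/\sqrt N$ and $\Psi_\eta(0)=0$. So minimizers exist and are bounded uniformly in $\eta$. Let $U$ be one, and put
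$$B_i=(G_i(U)-\rho_i)_+/\eta,\qquad H=\sum_iB_i^{[i]}-I .$$

For $V\perp S+\mathcal A(U)$, differentiate $\Psi_\eta(U+\sqrt s\,V)$ at $s=0$ using (S.2). This gives $\langle V,HV\rangle\ge0$. The projection $\Pi_-$ onto the negative spectral subspace of $H$ thus has rank at most $d+q$. Since the $B_i$ are positive semidefinite, $H+I\succeq I-\Pi_-$.

Differentiating $\Psi_\eta(\sqrt{1+s}\,U)$ at $s=0$ gives $\langle U,HU\rangle=0$. With $\bar\rho=\rho_1\otimes\rho_2\otimes\rho_3\preceq\kappa^3I/M$, it follows that
$$\|U\|^2=\sum_i\operatorname{tr}(B_iG_i(U))\ge\sum_i\operatorname{tr}(B_i\rho_i)=\operatorname{tr}\big((H+I)\bar\rho\big)\ge1-\frac{\kappa^3(d+q)}M .$$

Let $\eta\to0$ along a sequence for which the minimizers converge. Because $\Psi_\eta\le0$ at each minimizer, the limit $U\perp S$ satisfies $G_i(U)\preceq\rho_i$. It also satisfies the lower bound on $\|U\|^2$.

For $0<s<1$, put $t=1-s\|U\|^2$ and
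$$\Delta=(s/\tau)^{1/2}U,\qquad C_i=\rho_i-sG_i(U),\qquad c=t^{-2}\,C_1\otimes C_2\otimes C_3 .$$
Each $C_i$ is positive definite with trace $t$. The model therefore has directional covariances $\rho$ and $1+\mathrm{snr}=1/t$. Letting $s\uparrow1$ proves the bound. ∎

## References

Agrachev, A. A. and Sachkov, Y. L. (2004). *Control Theory from the Geometric Viewpoint*. Springer.

Aston, J. A. D. and Kirch, C. (2012a). Detecting and estimating changes in dependent functional data. *J. Multivariate Anal.* **109** 204–220.

Aston, J. A. D. and Kirch, C. (2012b). Evaluating stationarity via change-point alternatives with applications to fMRI data. *Ann. Appl. Stat.* **6** 1906–1948.

Aston, J. A. D., Pigoli, D. and Tavakoli, S. (2017). Tests for separability in nonparametric covariance operators of random surfaces. *Ann. Statist.* **45** 1431–1461.

Aue, A., Rice, G. and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. Ser. B* **80** 509–529.

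Berkes, I., Gabrys, R., Horváth, L. and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. *J. R. Stat. Soc. Ser. B* **71** 927–946.

Bryan, J., Leutheusser, S., Reichstein, Z. and Van Raamsdonk, M. (2019). Locally maximally entangled states of multipart quantum systems. *Quantum* **3** 115.

De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* **21** 1253–1278.

Fahrbach, M. and Ghadiri, M. (2025). A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* **37** 10–16.

Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Statist.* **38** 1845–1884.

Horváth, L., Kokoszka, P. and Rice, G. (2014). Testing stationarity of functional time series. *J. Econometrics* **179** 66–82.

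Klyachko, A. (2004). Quantum marginal problem and representations of the symmetric group. arXiv:quant-ph/0409113.

Stoehr, C., Aston, J. A. D. and Kirch, C. (2021). Detecting changes in the covariance structure of functional time series with application to fMRI data. *Econom. Stat.* **18** 44–62.

Torgovitski, L. (2015). Detecting changes in Hilbert space data based on "repeated" and change-aligned principal components. arXiv:1509.07409.

Vannieuwenhoven, N., Vandebril, R. and Meerbergen, K. (2012). A new truncation strategy for the higher-order singular value decomposition. *SIAM J. Sci. Comput.* **34** A1027–A1052.
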